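# Singular Value Projection with the Optimal Number of Block Multiplications for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-memory algorithms for affine rank minimization reach the measurement operator only through multiplications with thin blocks of vectors. The convergence theorem of Becker, Cevher and Kyrillidis needs blocks about as wide as the matrix. Later analyses allow thin blocks, but use $O(\log n\cdot\log(1/\epsilon))$ successive rounds of multiplication to reach accuracy $\epsilon$. We show that randomized singular value projection, with a warm start and a stopping test, needs $O(\log(1/\epsilon)+\Phi\log n)$ rounds whenever $\delta_{2r}<1/3$. Here $\Phi$ is an explicit function of the singular values of the unknown matrix. It is $O(\log\log r)$ for equal singular values, and its worst-case order is $S/\log S$ with $S=\min\{r,\log(1/\epsilon)\}$. For ranks up to a fixed power of $n$, we prove a matching lower bound for every spectrum. It applies to all randomized algorithms, even those that know the spectrum.

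## 1 Introduction

Let $X^\star\in\mathbb R^{m\times n}$ have rank at most $r$, and suppose that we see only $y=\mathcal AX^\star+\mathbf e\in\mathbb R^p$, where $\mathcal A$ is linear and $\mathbf e$ is noise. A natural estimate solves

$$\text{minimize } f(X):=\|y-\mathcal AX\|_2^2\quad\text{subject to }\operatorname{rank}(X)\le r. \tag{1}$$

Singular value projection (SVP) [JMD10] alternates gradient steps with truncated SVDs. It converges linearly when the restricted isometry constant satisfies $\delta_{2r}<1/3$.

In large problems such as quantum tomography, the gradient cannot be stored, but it can be multiplied by a block of vectors. The products within a block run in parallel, while successive blocks must wait for each other. Two costs therefore matter: the *width* of the blocks, which sets the memory, and the number of *rounds* of multiplication.

Becker, Cevher and Kyrillidis [BCK13] implemented SVP in this way, using a randomized SVD. Their main theorem bounds the expected decrease of $f$ in one iteration. For $m=n$ and $p=O(rn)$ it guarantees a contraction only at width of order $n$. It also needs a small isometry constant of that order and a bound on $\|\mathcal A\|$. In their experiments, thin blocks with a few power iterations work well, and they left a sharper analysis open.

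Hegde, Indyk and Schmidt [HIS16] and Soltani and Hegde [SH17] obtained width $O(r)$ by calling a gap-independent approximate SVD [MM15] at every iteration. This takes $O(\log n\cdot\log(1/\epsilon))$ rounds. Scaled gradient descent [TMC21] needs $O(1)$ rounds per iteration, but its guarantee requires a start within a fraction of $\sigma_r(X^\star)$ from the solution. Switching from the first method to the second gives $O(\log n\cdot\log(2\kappa r)+\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number of $X^\star$. These are the best round bounds we know under a constant isometry condition. For Gaussian operators with $p\gtrsim\kappa^2rn$, a single spectral initialization suffices [LH26].

In this paper we determine the number of rounds, spectrum by spectrum. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $X^\star\neq0$, and define

$$\tau_j^2=\sum_{l\ge j}\sigma_l^2,\qquad k_j=\frac{\tau_j^2}{\sigma_j^2},\qquad \Phi_\epsilon=\sum_{j:\ \tau_j>\epsilon\tau_1}\frac1{k_j\log(er/k_j)}. \tag{2}$$

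Thus $k_j\in[1,r]$ is the stable rank of the tail that starts at $\sigma_j$. At width $b$, the optimal number of rounds has order

$$\log(1/\epsilon)+\Phi_\epsilon\log(n/b),$$

up to a constant factor in $\epsilon$ and within the parameter range of Theorem 4. The factor $\Phi_\epsilon$ is asymptotically smaller than both $\log(1/\epsilon)$ and $\log(2\kappa r)$. For equal singular values, it replaces $\log r$ by $\log\log r$. The lower bound shows that the additive count $O(\log n+\log(1/\epsilon))$ is unattainable, even when $\kappa=1$.

The upper bound rests on a new iteration invariant for the unmodified step of [BCK13]. It holds at width $6r$, needs no bound on $\|\mathcal A\|$, and reaches the threshold $\delta_{2r}<1/3$ that [BCK13] obtains for exact SVDs.

Several ingredients have precedents. Warm starts for partial SVDs are an established device [LW10], as is the treatment of a spectrum in stages [JNS13]. Theorem 1 is a variant of the subspace iteration bounds in [Gu15, MM15]. Our lower bound uses truncated likelihood ratios, as Simchowitz, El Alaoui and Recht [SER18] did for principal component analysis, and a chain construction in the tradition of [NY83]. Kacham and Woodruff [KW23] bound rounds in a different model, with noisy measurements chosen by the algorithm. Query bounds of order $\log(1/\epsilon)$ for linear systems appear in [NY83, DEM26, Sha26]. The main new construction here is a noiseless restricted isometry that hides each part of the spectrum until the preceding part has been located.

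## 2 Preliminary material

Notation: $d=\min\{m,n\}$, $\mathcal P_r$ is a best rank-$r$ approximation, $P_Q$ is the orthogonal projector onto the range of $Q$, and $P^\perp=I-P$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $\|M\|_{(k)}^2=\sum_{i\le k}\sigma_i(M)^2$ and $\tau_{r+1}=0$.

### 2.1 R-RIP

**Definition 1** ([RFP10]). The rank restricted isometry constant $\delta_k$ of $\mathcal A$ is the least $\delta$ such that
$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}(X)\le k.$$

### 2.2 Rounds of multiplication

**Definition 2.** A *product* is an evaluation of $\mathcal A(uv^T)$, $\mathcal A^*(z)w$ or $\mathcal A^*(z)^Tw$. A *round of width $b$* consists of at most $b$ products, all chosen before any of their values is seen.

These are the three primitives of [BCK13]. An algorithm is given $y$ and learns about $\mathcal A$ only through products.

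### 2.3 Approximate singular value computations

Let $\Omega$ be an $n\times\ell$ standard Gaussian matrix. The randomized SVD of $Z$ with $q$ power iterations [HMT11] returns $\mathcal P_r(P_QZ)$, where $Q$ spans the range of $Z(Z^TZ)^q\Omega$. The next bound needs no spectral gap, but improves when there is one.

**Theorem 1** (Singular value error). *Let $Z\in\mathbb R^{m\times n}$ and $6r\le\ell\le d$. There is a random variable $K=K(Z,\Omega)\ge0$ with $\mathbb EK\le140\,d/\ell$ for which the following holds almost surely. Let $q\ge1$ and $\eta,\lambda>0$, with $\lambda\ge\sigma_{2r+1}(Z)^2$. If the range of $Q$ contains that of $Z(Z^TZ)^q\Omega$, then for all $i\le2r$,*
$$\sigma_i(P_QZ)^2\ge\sigma_i(Z)^2-\big(\eta+Kg_i^{1-2q}\big)\lambda,\qquad g_i=\max\{1+\eta,\ \sigma_i(Z)^2/\lambda\}.$$

The proofs of all theorems are in Appendix A.

## 3 Algorithm

Fix a bound $\delta\in(0,1/3)$ on $\delta_{2r}$ and a target rate $\theta$, and set

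$$\mu=\frac1{2(1+\delta)},\qquad\theta_0=\frac{2\delta}{1-\delta}<\theta<1,\qquad\eta=\frac{\theta-\theta_0}6.$$

The number $\theta_0$ is the classical rate for noiseless SVP with exact projections. From now on, $c$ and $C$ are positive constants that depend only on $\delta$ and $\theta$.

**Algorithm 1** (SVP with a warm start and a stopping test). Set $X_0=0$. For $i=0,1,\dots$:

1. Represent $Z=X_i-\mu\nabla f(X_i)$ by the factors of $X_i$ and the residual $y-\mathcal AX_i$.
2. Draw a fresh $n\times\ell$ Gaussian $\Omega$. Set $W=[V_i,\Omega]$, where $V_i$ is a basis of the row space of $X_i$.
3. For $q=0,1,\dots$:
   - Compute $Q=\texttt{orth}(ZW)$, then $Z^TQ$, and then $X^+=\mathcal P_r(QQ^TZ)$ in factored form.
   - If $f(X^+)\le\theta f(X_i)$, set $X_{i+1}=X^+$ and leave the inner loop.
   - Otherwise set $W=\texttt{orth}(Z^TQ)$.

When the budget of rounds is spent, return the last accepted iterate.

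Each inner step costs three rounds of width at most $\ell+r$. The memory is $O((m+n)\ell+p)$. Neither the spectrum nor the noise level is an input.

If $X^\star$ is known to lie in a closed set $\mathcal C$, such as the density matrices, the output can be projected onto $\mathcal C\cap\{\operatorname{rank}\le r\}$. By the triangle inequality, this at most doubles the error.

## 4 Convergence

Throughout this section, $\delta_{2r}\le\delta<1/3$ and $6r\le\ell\le d$.

**Theorem 2** (Iteration invariant). *Let $\operatorname{rank}(X)\le r$ and $f(X)>4\|\mathbf e\|^2/\eta^2$. Put $Z=X-\mu\nabla f(X)$ and $X^+=\mathcal P_r(P_QZ)$. Let $j$ be the largest index with $\tau_j>\eta\sqrt{f(X)}/3$, taking $j=0$ and $\sigma_0=\infty$ if there is none. Define*
$$g=\max\Big\{1+\eta,\ \frac{\eta\,r\,\sigma_j^2}{36f(X)}\Big\}.$$

*(a) If $q\ge1$ and the range of $Q$ contains that of $Z(Z^TZ)^q\Omega$, then*
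$$f(X^+)\le\big(\theta_0+5\eta+\tfrac43Kg^{1-2q}\big)f(X),$$
*with $K$ as in Theorem 1. In particular,*
$$\mathbb Ef(X^+)\le\Big(\theta_0+5\eta+\frac{200\,d}{\ell}\,g^{1-2q}\Big)f(X).$$

*(b) If $f(X)\le\eta\sigma_j^2/2$ and the range of $Q$ contains that of $ZV$, where $V$ spans the row space of $X$, then $f(X^+)\le(\theta_0+5\eta)f(X)$.*

Part (a) applies to the unconstrained iteration of [BCK13] as it stands. It gives rate $\theta$ in expectation once $q\ge C\log(ed/\ell)$. A single power iteration is enough when $f(X)\le c\,r\ell\sigma_j^2/d$. Part (b) shows when a warm start makes power iterations unnecessary. Summing the costs along the trajectory gives the main upper bound.

**Theorem 3** (Total number of rounds). *Let $0<\epsilon\le1/4$. After an expected number of rounds at most*
$$C\Big(\log\frac1\epsilon+\Phi_{c\epsilon}\log\frac{ed}\ell\Big),$$
*the current iterate of Algorithm 1 and all later ones satisfy*
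$$\|X_i-X^\star\|_F\le\epsilon\|X^\star\|_F+5\|\mathbf e\|/\eta.$$

**Corollary 1** (Size of the bound). *Let $\epsilon\le1/e$ and $S=\min\{r,\log(1/\epsilon)\}$. The largest value of $\Phi_\epsilon$ over all spectra has order $S/\log(eS)$. For $r$ equal singular values and $\epsilon<r^{-1/2}$, the order of $\Phi_\epsilon$ is $\log\log(e^er)$.*

*Proof.* We have $1/k_j\le\log(\tau_j^2/\tau_{j+1}^2)$. Telescoping all terms but the last gives $\sum1/k_j\le\min\{r,1+2\log(1/\epsilon)\}\le3S$, where the sum runs over the indices in (2). The terms of (2) with $k_j\le r/\sqrt S$ therefore add up to at most $3S/\log(e\sqrt S)$. The others add up to at most $\sqrt S$.

Conversely, take $\sigma_j^2=e^{-Sj/r}$. For $j\le\lceil r/2\rceil$ we have $k_j\asymp r/S$ and $\tau_j^2/\tau_1^2\ge e^{-S/2}/2>\epsilon^2$. Hence $\Phi_\epsilon\gtrsim S/\log(eS)$.

For equal singular values, $\Phi_\epsilon=\sum_{k\le r}1/(k\log(er/k))$, which we compare with an integral. ∎

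If $X^\star$ has condition number $\kappa$, every nonzero $\tau_j$ exceeds $\tau_1/(e\kappa r)$. So the upper bound also holds with $S$ replaced by $\min\{S,\log(e\kappa r)\}$.

## 5 Optimality

**Theorem 4** (Lower bound for every spectrum). *For each $\delta\in(0,1/3)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $m=n$, $r\le b\le n/(Cr^6)$ and $0<\epsilon\le1/4$. Fix $\sigma_1\ge\dots\ge\sigma_r\ge0$ with $\sigma_1>0$.*

*Consider a randomized algorithm that uses at most $R$ rounds of width $b$. Suppose that, for every $\mathcal A$ with $p\le Crn$ and $\delta_{2r}\le\delta$, and every $X^\star$ with these singular values, it computes from $y=\mathcal AX^\star$ a matrix $\hat X$ such that $\|\hat X-X^\star\|_F\le\epsilon\|X^\star\|_F$ with probability at least $1/2$. Then*
$$R+2\ge c\Big(\min\Big\{\log\frac1\epsilon,\frac nb\Big\}+\Phi_{C\epsilon}\log\frac nb\Big).$$

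Memory and computation between rounds are unrestricted. For $b\ge7r$, take $\ell=b-r$ in Theorem 3 and apply Markov's inequality. If $\log(1/\epsilon)\le n/b$, the two theorems then match for each spectrum, up to constant factors in the number of rounds and in $\epsilon$. Corollary 1 gives the worst case.

**Corollary 2** (Worst-case complexity). *Let $m=n$, $7r\le b\le n/(Cr^6)$ and $e^{-n/b}\le\epsilon\le c$. The optimal number of rounds for noiseless recovery of all matrices of rank at most $r$, under $\delta_{2r}\le\delta$, is*
$$\Theta\Big(\log\frac1\epsilon+\frac{S}{\log(eS)}\log\frac nb\Big),\qquad S=\min\Big\{r,\log\frac1\epsilon\Big\}.$$

Theorem 4 also shows that, in its range, the global requirement on $q$ in Theorem 2(a) has the right order. Suppose a fixed $q$ gave a constant rate $\theta<1$ for all operators with $\delta_{2r}\le\delta$. Then $O(q+1)$ rounds would reach constant accuracy. Since $\Phi_{1/2}\gtrsim1$ for equal singular values, this forces $q+1\gtrsim\log(n/\ell)$.

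## 6 Conclusion

A warm start and a test on the data error make randomized SVP optimal in rounds for every spectrum, with memory proportional to the degrees of freedom and the data. We have treated real matrices, the least squares loss and a fixed $\delta<1/3$. Other losses, such as those in [SH17], are not covered. The lower bound concerns worst-case operators and ranks up to a constant times $n^{1/7}$. Particular ensembles, including Pauli measurements, may need fewer rounds.

## Appendix A. Proofs

For $x\in[1,r]$ let $\psi(x)=1/\log(er/x)$. For $x,x'\in[1,r]$ and $L\ge1$,

$$x\le Lx'\quad\Longrightarrow\quad\psi(x)\le(1+\log L)\,\psi(x'). \tag{3}$$

We use three standard facts.

**(F1)** A $k\times\ell$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le\sqrt k+\sqrt\ell$, $\operatorname{Var}\|G\|\le1$, and $\Pr[\|G\|>\sqrt k+\sqrt\ell+u]\le e^{-u^2/2}$. If $\ell-k\ge4$ and $u\ge1$, then $\Pr[\|G^\dagger\|\ge ue\sqrt\ell/(\ell-k+1)]\le u^{-(\ell-k+1)}$ [HMT11, Prop. 10.4].

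**(F2)** Let $\Pi$ be an orthogonal projector on $\mathbb R^{n\times n}$ and let $0<\beta<1$. Let $\mathcal G$ have $p\ge C_0\beta^{-2}rn$ rows of independent $N(0,1/p)$ entries, where $C_0$ is absolute. With probability at least $1-2e^{-n}$, every $X$ of rank at most $2r$ satisfies $\big|\|\mathcal G\Pi X\|^2-\|\Pi X\|_F^2\big|\le\beta\|X\|_F^2$. This is the matrix deviation inequality [LMPV17] for the image under $\Pi$ of the unit matrices of rank at most $2r$. That set has Gaussian width at most $2\sqrt{2rn}$.

**(F3)** If $F$ is $L$-Lipschitz in Frobenius norm on $SO(\nu)$, with $\nu\ge3$, then under Haar measure $\Pr[F\ge\mathbb EF+u]\le e^{-c\nu u^2/L^2}$ for an absolute $c>0$ [Mec19, Ch. 5].

### A.1 Proof of Theorem 1

Let $v_1,\dots,v_d$ be right singular vectors of $Z$ and put $\lambda_l=\sigma_l(Z)^2$. Let $\Omega_1$ and $\Omega_2$ have the rows $v_l^T\Omega$ with $l\le2r$ and $l>2r$, respectively. They are independent Gaussian matrices. Set $K=\|\Omega_2\Omega_1^\dagger\|^2$. By (F1),
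$$\mathbb E\|\Omega_2\|^2\le5d,\qquad\mathbb E\|\Omega_1^\dagger\|^2\le\frac53\cdot\frac{e^2\ell}{(2\ell/3)^2}\le\frac{28}\ell.$$
Hence $\mathbb EK\le140d/\ell$.

We may assume $\beta:=\lambda_i-\eta\lambda>0$. For $a\in\mathbb R^{2r}$ supported on the first $i$ coordinates, put $a'=\Omega_2\Omega_1^\dagger a$ and
$$w=(Z^TZ)^q\Omega\Omega_1^\dagger a=\sum_{l\le i}\lambda_l^qa_lv_l+\sum_{l>2r}\lambda_l^qa'_lv_l.$$
These vectors form an $i$-dimensional space. They satisfy $P_QZw=Zw$ and $\|w\|^2\ge\lambda_i^{2q}\|a\|^2$.

Only indices $l>2r$ with $\lambda_l<\beta$ contribute positively to $\beta\|w\|^2-\|Zw\|^2$. For these, $\lambda_l\le\lambda$ and $(1+\eta)\lambda_l\le\lambda_i$, so $\lambda_l\le\lambda_i/g_i$. Therefore
$$\beta\|w\|^2-\|Zw\|^2\le\lambda_i\,\lambda\,(\lambda_i/g_i)^{2q-1}K\|a\|^2\le K\lambda g_i^{1-2q}\|w\|^2.$$
The Courant–Fischer theorem finishes the proof. ∎

### A.2 Proof of Theorem 2

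We compare $X^+$ with the part of $X^\star$ that matters at the current error level. Put $t=\sqrt{f(X)}$, $Y=\mathcal P_j(X^\star)$ and $G=Z-X=\mathcal A^*(y-\mathcal AX)/(1+\delta)$.

Since $\|X^\star-Y\|_F=\tau_{j+1}\le\eta t/3$, we have $\sqrt{f(Y)}\le\|\mathbf e\|+\sqrt{4/3}\,\eta t/3\le\eta t$. As $\eta<1/6$, it follows that
$$\|\mathcal A(Y-X)\|\le(1+\eta)t,\qquad\|Y-X\|_F\le2t.$$
Testing $G$ against matrices of rank at most $2r$ gives $\|G\|_{(2r)}\le t$. Consequently,

$$\sigma_{2r+1}(Z)^2\le\sigma_{r+1}(G)^2\le t^2/r,\qquad\|Z-Y\|_{(r)}\le3t. \tag{4}$$

As in [JMD10], let $F(X')=f(X)+(1+\delta)(\|Z-X'\|_F^2-\|G\|_F^2)$. For $\operatorname{rank}(X')\le r$,
$$F(X')-f(X')=(1+\delta)\|X'-X\|_F^2-\|\mathcal A(X'-X)\|^2\in\big[0,\ \theta_0\|\mathcal A(X'-X)\|^2\big].$$
So if $\|Z-X^+\|_F^2\le\|Z-Y\|_F^2+\beta t^2$ with $\beta\ge0$, then

$$f(X^+)\le F(Y)+\tfrac43\beta t^2\le\big(\eta^2+\theta_0(1+\eta)^2+\tfrac43\beta\big)t^2\le\big(\theta_0+\tfrac73\eta+\tfrac43\beta\big)t^2. \tag{5}$$

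The matrix $X^+$ is nearest to $Z$ among matrices of rank at most $r$ with columns in the range of $Q$. If $j=0$, then $Y=0$ and we may take $\beta=0$. Assume now that $j\ge1$.

*Part (a).* By the Eckart–Young theorem,
$$\|Z-X^+\|_F^2-\|Z-Y\|_F^2\le\sum_{i\le j}\big(\sigma_i(Z)^2-\sigma_i(P_QZ)^2\big).$$
Apply Theorem 1 with $\lambda=t^2/r$. The indices with $g_i\ge g$ contribute at most $(\eta+Kg^{1-2q})t^2$ in total.

Suppose that $a\ge1$ indices remain. They are $j-a+1,\dots,j$, and each has $\sigma_i(Z)^2<g\lambda=\eta\sigma_j^2/36$. Weyl's inequality and (4) give
$$\sigma_j=\sigma_j(Y)\le\sigma_{j-a+1}(Z)+\sigma_a(Z-Y)\le\sigma_j/2+3t/\sqrt a.$$
Hence $a\le36t^2/\sigma_j^2$, and these indices contribute at most $\eta t^2$. Now use (5) with $\beta=2\eta+Kg^{1-2q}$.

*Part (b).* Let $P$ be the projector onto the row space of $Y$. Comparing $X^+$ with $P_QZP$ gives
$$\|Z-X^+\|_F^2\le\|ZP^\perp\|_F^2+\|P_Q^\perp ZP\|_F^2\le\|Z-Y\|_F^2+\|P_Q^\perp ZP\|_F^2.$$
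The hypothesis on $Q$ implies $P_Q^\perp Z=P_Q^\perp ZP_V^\perp=P_Q^\perp GP_V^\perp$. Also,
$$\sigma_j\|P_V^\perp P\|_F\le\|YP_V^\perp\|_F=\|(Y-X)P_V^\perp\|_F\le2t.$$
Thus $\|P_Q^\perp ZP\|_F^2\le4t^4/\sigma_j^2\le2\eta t^2$. Use (5) with $\beta=2\eta$. ∎

### A.3 Proof of Theorem 3

Let $t_i=\sqrt{f(X_i)}$. Call iteration $i$ *active* if $t_i>\max\{\epsilon\tau_1/2,\ 2\|\mathbf e\|/\eta\}$. The R-RIP gives $\|X_i-X^\star\|_F\le2(t_i+\|\mathbf e\|)$, so every inactive iterate has the stated accuracy. Since $t_0\le2\tau_1+\|\mathbf e\|$ and $t_{i+1}^2\le\theta t_i^2$, the active iterations come first, and there are at most $C\log(1/\epsilon)$ of them.

Fix an active iteration, with $j=j(i)$ and $g$ as in Theorem 2. If $t_i^2\le\eta\sigma_j^2/2$, part (b) shows that it ends at $q=0$. Otherwise call it *slow*. Since $\tau_j^2=\sigma_j^2+\tau_{j+1}^2$, a slow iteration satisfies

$$\eta^2t_i^2/9<\tau_j^2\le3t_i^2/\eta. \tag{6}$$

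Hence $g\ge\max\{1+\eta,\ \eta^3r/(324k_j)\}$, which gives $1/\log g\le C\psi(k_j)$.

At inner step $q$, the range of $Q$ contains that of $Z(Z^TZ)^q\Omega$. By part (a), the loop therefore ends at some $q_i\le1+\log(1+2K/\eta)/\log g$. Jensen's inequality gives
$$\mathbb E[q_i\mid\text{past}]\le1+C\,\psi(k_{j(i)})\log(ed/\ell).$$
It remains to show that, on every run,

$$\sum_{i\text{ slow}}\psi(k_{j(i)})\le C\,\Phi_{\eta\epsilon/12}. \tag{7}$$

For a slow $i$, let $I_i=\{l\ge j:\tau_l>\tau_j/2\}$. Every $l\in I_i$ has $k_l\ge k_j/4$. Moreover, $\sum_{l\in I_i}1/k_l\ge\sum_{l\in I_i}\sigma_l^2/\tau_j^2\ge3/4$. By (3),
$$\psi(k_j)\le C\sum_{l\in I_i}\frac{\psi(k_l)}{k_l}.$$
By (6), each $l\in I_i$ satisfies $\eta t_i/6<\tau_l\le\sqrt{3/\eta}\,t_i$. In particular, $\tau_l>\eta\epsilon\tau_1/12$. Since the $t_i$ decrease geometrically, each $l$ lies in at most $C$ of the sets $I_i$. This proves (7). ∎

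### A.4 Proof of Theorem 4

Put $N=n/b$. The hypothesis makes $N/r^6$ as large as we need. We prove separately that

$$R+1\ge c\,\Phi_{C\epsilon}\log N, \tag{8}$$

$$R+2\ge c\min\{\log(1/\epsilon),N\}. \tag{9}$$

For each bound we construct a random instance. If the bound fails, then for any deterministic algorithm, with probability above $3/4$ the instance has $\delta_{2r}\le\delta$ and the output is inaccurate. Averaging over the random seed then contradicts the hypothesis.

We always append one round that queries the left singular vectors of $\mathcal P_r(\hat X)$. An accurate output satisfies

$$\|\mathcal P_r(\hat X)-X^\star\|_F\le2\epsilon\tau_1. \tag{10}$$

Steps 1–4 prove (8), and Step 5 proves (9).

**Step 1: bands of the spectrum.** Let $c_0=\delta/11$ and $j_1=1$. While $\tau_{j_a}>0$, let $j_{a+1}$ be the least $j$ with $\tau_j\le c_0\tau_{j_a}$. This splits the nonzero singular values into bands $\{j_a,\dots,j_{a+1}-1\}$, for $a=1,\dots,M$, with $M\le r$.

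Let $F_a$ be the Euclidean norm of band $a$, and let $s_a=F_a^2/\sigma_{j_a}^2\in[1,r]$. Then $\tau_{j_a}^2/2\le F_a^2\le\tau_{j_a}^2$ and $F_{a+1}\le2c_0F_a$. The bands with $F_a\ge3\epsilon\tau_1$ therefore form an initial segment $1,\dots,M'$. We claim that

$$\Phi_{6\epsilon/c_0}\le C\sum_{a\le M'}\psi(s_a). \tag{11}$$

Suppose band $a$ contributes to the left side. Then $\tau_{j_a}>6\epsilon\tau_1/c_0$, so $a\le M'$. Its last index $j'$ has $\tau_{j'}>c_0\tau_{j_a}$. Over the band, we thus have $\sum1/k_j\le c_0^{-2}$ and $k_j\le c_0^{-2}k_{j'}$.

- If $k_{j'}\le2$, the band contributes at most $C\psi(s_a)$, by (3).
- If $k_{j'}>2$, then $\tau_{j'+1}^2\ge\tau_{j'}^2/2$. So band $a+1$ exists and $F_{a+1}\ge\tau_{j'}/2$. This gives $a+1\le M'$ and $s_{a+1}\ge k_{j'}/4$. Band $a$ then contributes at most $C\psi(s_{a+1})$.

This proves (11). We may assume $M'\ge1$, since (8) is trivial otherwise.

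**Step 2: the instance.** Let $\nu=\lfloor n/M\rfloor\ge n/(2r)\ge N/2$. Write $X_{[1]},\dots,X_{[M]}$ for the first $M$ diagonal $\nu\times\nu$ blocks of a matrix $X$, and $X_{\rm off}$ for the rest of it.

Let $\Sigma_a$ be the diagonal matrix of band $a$ divided by $F_a$. Let the $U_a$ be independent uniformly random orthonormal frames in $\mathbb R^\nu$, and put $x_a=U_a\Sigma_aU_a^T$. We regard each $x_a$ as a unit vector in $\mathbb R^{\nu^2}$. The matrix
$$X^\star=\operatorname{diag}(F_1x_1,\dots,F_Mx_M,0)$$
has the prescribed singular values.

Given the $x_a$, draw independent pairs of operators $(\mathcal A_a,\mathcal B_a)$, $a=1,\dots,M$, which we call *links*. Link $a$ has $p_0=\lceil C_0c_0^{-2}r\nu\rceil$ independent centered Gaussian rows with covariance
$$\frac1{p_0}\begin{pmatrix}I&x_a\otimes x_{a-1}\\x_{a-1}\otimes x_a&I\end{pmatrix}.$$
Here $x_0=1\in\mathbb R$, so $\mathcal B_1$ is a vector. Each operator on its own has independent $N(0,1/p_0)$ entries, while $\mathcal A_ax_a=\mathcal B_ax_{a-1}$ almost surely.

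By (F2), fix an operator $\mathcal A_0$ with $O(rn)$ rows such that $\big|\|\mathcal A_0X_{\rm off}\|^2-\|X_{\rm off}\|_F^2\big|\le c_0\|X\|_F^2$ whenever $\operatorname{rank}(X)\le2r$. Define
$$\mathcal AX=\Big(\mathcal A_1X_{[1]},\ \Big(\mathcal A_aX_{[a]}-\frac{F_a}{F_{a-1}}\mathcal B_aX_{[a-1]}\Big)_{a=2}^M,\ \mathcal A_0X_{\rm off}\Big).$$
Then $p\le Crn$ and $y=(F_1\mathcal B_1,0,\dots,0)$.

Let $\mathcal E$ be the event that all $\mathcal A_a$ and $\mathcal B_a$ with $a\ge1$ have $\delta_{2r}\le c_0$. By (F2), $\Pr(\mathcal E)\ge1-4Me^{-\nu}$. On $\mathcal E$, take a unit matrix $X$ of rank at most $2r$. Without the $\mathcal B_a$ terms, $\|\mathcal AX\|$ lies within $2c_0$ of $1$. Those terms have total norm at most $3c_0$. Hence $\delta_{2r}(\mathcal A)\le(1+5c_0)^2-1\le\delta$.

We now give the algorithm extra information. Associate with each product its vector $u$ or $w$ from Definition 2. Let $P_{a,t}$ project onto the span of the $a$-th blocks of these vectors over rounds $1,\dots,t$. On $\mathbb R^{\nu\times\nu}$, define the orthogonal projector
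$$\Pi_{a,t}H=P_{a,t}H+P_{a,t}^\perp HP_{a,t},$$
and put $\Pi_{0,t}=1$. After round $t$ we reveal $\mathcal A_a\Pi_{a,t}$ and $\mathcal B_a\Pi_{a-1,t}$ for all $a$. These determine $y$ and all products so far. We measure progress by $\phi_{a,t}=\|P_{a,t}x_a\|_F^2$. Since $x_a$ is symmetric, $\|\Pi_{a,t}x_a\|_F^2\le2\phi_{a,t}$.

**Step 3: one round.** The information about a block is limited by the *product* of the progress on that block and the progress on its neighbors.

**Lemma 1.** *Fix $a\in\{1,\dots,M\}$, $t\le R$, $\alpha\in(0,1/4]$, $\gamma\in(0,1]$ and $\lambda\ge4b(R+1)/\nu$. Consider the event that $\mathcal E$ holds and*
$$\|\Pi_{a,t}x_a\|_F^2\le\alpha,\qquad\|\Pi_{a\pm1,t}x_{a\pm1}\|_F^2\le\gamma,\qquad\phi_{a,t+1}>\lambda,$$
*where conditions on the index $M+1$ are omitted. Its probability is at most $\exp(8p_0\alpha\gamma-c_1\nu s_a\lambda)$, for an absolute $c_1>0$.*

*Proof.* Let $\mathbb P'$ be the law obtained by setting the off-diagonal covariance blocks of links $a$ and $a+1$ to zero. Under $\mathbb P'$, the revealed data are independent of $U_a$, and hence so is $P_{a,t+1}$. For a fixed projector $P$ of rank at most $b(R+1)$, the function $\|PU_a\Sigma_a\|_F$ is $s_a^{-1/2}$-Lipschitz in $U_a$ and has mean at most $\sqrt\lambda/2$. By (F3),

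$$\mathbb P'(\phi_{a,t+1}>\lambda)\le e^{-2c_1\nu s_a\lambda}. \tag{12}$$

Condition on all the $x$'s and on the other links. For link $a$, put
$$\xi=\mathcal A_a\Pi_{a,t}x_a,\quad\zeta=\mathcal B_a\Pi_{a-1,t}x_{a-1},\quad u=\|\Pi_{a,t}x_a\|_F^2,\quad v=\|\Pi_{a-1,t}x_{a-1}\|_F^2.$$
Define the same quantities for link $a+1$. Let $E$ be the event that both links satisfy $uv\le\alpha\gamma$, $\|\xi\|^2\le2u$ and $\|\zeta\|^2\le2v$ at all times up to $t$. Under our conditioning, $E$ depends only on the revealed data. It contains the event of the lemma, because each matrix $\Pi x$ has rank at most $2r$.

Reveal the operators in orthonormal coordinates, one direction at a time. Each direction is a function of earlier answers. So the conditional law of the next answer is the same as if the directions had been fixed in advance, and the likelihood ratio can be computed as for fixed directions. The two laws of a link then differ only in the pair $(\xi/\sqrt u,\zeta/\sqrt v)$. Its coordinates have correlation $\sqrt{uv}$ under the true law and $0$ under $\mathbb P'$. On $E$, the link therefore contributes
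$$-\frac{p_0}2\log(1-uv)+p_0\,\frac{2\langle\xi,\zeta\rangle-v\|\xi\|^2-u\|\zeta\|^2}{2(1-uv)}\ \le\ p_0\langle\xi,\zeta\rangle+2p_0uv$$
to the logarithm of the likelihood ratio $\mathcal L$. The inequality uses $uv\le1/4$ and $|\langle\xi,\zeta\rangle|\le1$. If $H$ is the sum of $\langle\xi,\zeta\rangle$ over the two links, then $\log\mathcal L\le p_0H+4p_0\alpha\gamma$ on $E$.

Within each round, reveal the new parts of the four operators one after another. Under $\mathbb P'$, the quantity $H$ starts at $0$ and has conditionally centered Gaussian increments. Their variances are $\|\zeta\|^2\Delta u/p_0$ or $\|\xi\|^2\Delta v/p_0$. If $\mathcal V$ is the sum of these variances, then
$$\mathbb E'\exp(2p_0H-2p_0^2\mathcal V)=1.$$
On $E$, each variance is at most $2/p_0$ times the increment of $uv$, so $\mathcal V\le4\alpha\gamma/p_0$. Consequently $\mathbb E'[\mathcal L^2\mathbf 1_E]\le e^{16p_0\alpha\gamma}$. Remove the conditioning and combine this with (12) by the Cauchy–Schwarz inequality. ∎

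**Step 4: the bands are found one after another.** Put $L_a=C_1r/s_a$, where the constant $C_1\ge8$ is large enough that $16p_0/L_a\le c_1\nu s_a/2$. Since $N/r^6$ is large, $2L_a\le N^{1/4}$. Let $D_a$ be the largest integer with $L_a^{D_a}\le N^{1/4}$. Then
$$c\,\psi(s_a)\log N\le D_a\le\log N.$$
Let $T_a=D_1+\dots+D_a$ and $T_0=0$. By (11), inequality (8) follows once we rule out $R+1\le T_{M'}$. So assume $R+1\le T_{M'}$, and put
$$\lambda_{a,t}=N^{-1/2}L_a^{\max\{t-T_{a-1},\,0\}}.$$
These values are admissible in Lemma 1, because $4b(R+1)/\nu\le8r^2(\log N)/N\le N^{-1/2}$.

We claim that, with high probability, $\phi_{a,t}\le\lambda_{a,t}$ for all $a$ and all $t\le R+1$. This holds at $t=0$. Consider a first violation, in block $a$ at time $t+1$. It requires $\lambda_{a,t+1}<1$. Apply Lemma 1 with $\alpha=2\lambda_{a,t}$ and $\lambda=\lambda_{a,t+1}$, choosing $\gamma$ as follows.

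- If $t\ge T_{a-1}$, then $\alpha=2\lambda/L_a\le1/4$. Take $\gamma=1$.
- If $t<T_{a-1}$, then $a\ge2$ and $\alpha=2\lambda=2N^{-1/2}$. Also $\lambda_{a\pm1,t}\le N^{-1/4}$. Take $\gamma=2N^{-1/4}\le1/L_a$.

In both cases $\alpha\gamma\le2\lambda/L_a$. So this violation occurs together with $\mathcal E$ with probability at most $e^{-c_1\nu s_a\lambda/2}\le e^{-c_1\sqrt N/4}$. There are at most $r^2\log N\le N$ pairs $(a,t)$. Hence, with probability above $3/4$, the event $\mathcal E$ holds and there is no violation.

In that case $\phi_{M',R+1}\le N^{-1/4}\le1/2$. The columns of diagonal block $M'$ of $\mathcal P_r(\hat X)$ lie in the range of $P_{M',R+1}$. Therefore
$$\|\mathcal P_r(\hat X)-X^\star\|_F\ge F_{M'}/\sqrt2>2\epsilon\tau_1,$$
and (10) fails. This proves (8).

**Step 5: dependence on the accuracy.** We may assume $(R+2)b\le n/2$, since (9) holds otherwise. Let $G$ be an $n\times n$ standard Gaussian matrix, and put
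$$\gamma=\delta/8,\qquad\Gamma=\gamma(G-G^T)/\sqrt{2n},\qquad B=I+\Gamma.$$
By (F1), $\|\Gamma\|\le3\gamma\le1/8$ with probability at least $1-e^{-n/200}$. Since $\Gamma$ is skew-symmetric, $\langle Bw,w\rangle=\|w\|^2$ and $\|Bw\|^2=\|w\|^2+\|\Gamma w\|^2$. Also, the matrix $B^{-1}B^T=2B^{-1}-I$ is orthogonal.

Let $J$ consist of the first $r$ columns of the identity, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Fix $\mathcal A_0$ with $O(rn)$ rows and $\delta_{2r}(\mathcal A_0)\le\delta$. Set
$$\mathcal AX=\big(BXJ,\ \mathcal A_0(X(I-JJ^T))\big),\qquad X^\star=(2B^{-1}-I)J\Sigma J^T.$$
Then $X^\star$ has the prescribed singular values, and $\delta_{2r}(\mathcal A)\le\delta$ whenever $\|\Gamma\|\le3\gamma$.

The data $y=(B^TJ\Sigma,0)$ are determined by $\Gamma J$. Every product is determined by one multiplication with $\Gamma$. So the whole computation, with the appended round, amounts to $R+2$ rounds of multiplication with $\Gamma$, the first of which queries $J$. Let $P_t$ project onto the span of the vectors queried in the first $t$ rounds, with $P_0=0$.

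Fix a column $z$ of $J$ and let $x=B^{-1}z$. Let $x_t$ be the unique vector in the range of $P_t$ whose residual $\rho_t=z-Bx_t$ satisfies $P_t\rho_t=0$. Put
$$h=x_{t+1}-x_t,\qquad\Delta=P_{t+1}-P_t,\qquad\pi=\|P_{t+1}\rho_t\|.$$
From $P_{t+1}Bh=P_{t+1}\rho_t=\Delta\rho_t$ we get $\|h\|\le\pi$ and $\|\Delta h\|\ge(1-\|\Gamma\|)\pi$. Moreover,
$$\rho_{t+1}=P_{t+1}^\perp(\rho_t-\Gamma P_th)-P_{t+1}^\perp\Gamma\Delta h.$$

Condition on the first $t$ rounds and on $\Delta\Gamma\Delta$. This fixes $h$ and the first term. The second term is a centered isotropic Gaussian vector in at least $n/2$ dimensions, with coordinate variance $\gamma^2\|\Delta h\|^2/n$. A shift cannot increase the Gaussian measure of a centered ball. Hence $\|\rho_{t+1}\|\ge\gamma\|\Delta h\|/2$, except with probability at most $\Pr[\chi^2_{\lceil n/2\rceil}<n/4]\le e^{-n/32}$.

With probability above $3/4$, this inequality holds for all $t$ and $z$, and also $\|\Gamma\|\le3\gamma$. On that event there are two cases.

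- If $\pi\ge\|\rho_t\|/2$, then $\|\rho_{t+1}\|\ge\frac7{32}\gamma\|\rho_t\|$.
- Otherwise, $\|\rho_{t+1}\|\ge\|\rho_t\|-\|Bh\|\ge\frac7{16}\|\rho_t\|$.

Thus $\|\rho_t\|\ge(\gamma/5)^t$. Finally,
$$\|\rho_t\|^2\le2\|x-x_t\|^2=2\langle\rho_t,x-x_t\rangle\le2\|\rho_t\|\,\|P_t^\perp x\|.$$
For $t\ge1$ this gives $\|P_t^\perp(2x-z)\|=2\|P_t^\perp x\|\ge(\gamma/5)^t$. Summing squares over the columns of $X^\star$,
$$\|\mathcal P_r(\hat X)-X^\star\|_F\ge\|P_{R+2}^\perp X^\star\|_F\ge(\gamma/5)^{R+2}\tau_1.$$
By (10), an accurate output requires $R+2\ge\log(1/(2\epsilon))/\log(5/\gamma)$. This proves (9) and the theorem. ∎
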